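# The Optimal Reward Operator in Coanalytic Negative Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maitra and Sudderth proved that, in negative dynamic programming with analytic data, the optimal reward operator reaches the optimal reward function in $\omega_1$ iterations, and that nonmeasurable policies, evaluated by lower integrals, give no advantage. We determine what becomes of these results when the law of motion is Borel and the constraints and returns are coanalytic or PCA ($\Sigma^1_2$). The bound $\omega_1$ is refutable in ZFC, and there is a dichotomy. If every $\Delta^1_2$ set is Lebesgue measurable, then universally measurable policies are adequate at each initial state, the optimal reward function is upper PCA, and the worst-case number of iterations is exactly $\delta^1_2$. Otherwise, there is a coanalytic problem in which measurable policies are inadequate, the optimal reward function is not projective, and the iteration is as long as the longest positive elementary induction on the reals.

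*AMS 2020 subject classification:* Primary 90C39, 90C40; Secondary 03E15, 03D70, 28A05.

*Key words and phrases:* negative dynamic programming, transfinite value iteration, nonmeasurable policies, PCA sets, closure ordinals.

## 1. Introduction

The purpose of this article is to find out how far the theorem of Maitra and Sudderth [8] on Strauch's negative model [12] extends beyond analytic problems. Their proof rests on a theorem about inductive definitions that respect coanalytic sets. That theorem no longer applies if the constraint set is coanalytic, or if the daily return is the worst case of a Borel family of returns. We give examples showing how badly the conclusions can then fail, together with positive results showing that the examples are best possible. We work in ZFC, and all pointclasses are boldface. Recall that a PCA set is a projection of a coanalytic set, and that a $\Delta^1_2$ set is a PCA set with PCA complement.

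A *problem* consists of:

- nonempty Polish spaces $S$ of states and $X$ of actions;
- a set $A\subseteq S\times X$ with nonempty sections $A(s)$;
- a Borel transition function $q$ from $S\times X$ to $S$;
- a daily return $r:A\times S\to[-\infty,0]$.

We put $r=-\infty$ off $A\times S$. A function $h$ is *upper analytic* (*upper PCA*) if $\{h>c\}$ is analytic (PCA) for every real $c$. The problem is *analytic* if $A$ is analytic and $r$ is upper analytic. *PCA problems* are defined in the same way.

Our examples are PCA problems of a very special kind. In a *coanalytic penalty problem*, $A=S\times X$, and there is a coanalytic set $G\subseteq S\times X$ such that $r(s,a,t)=0$ for $(s,a)\in G$ and $r(s,a,t)=-1$ otherwise. We call $a$ *free* at $s$ if $(s,a)\in G$. Such a return is universally measurable. It has the worst-case form $\inf_z r_0(s,a,z)$, with $r_0$ Borel.

A *policy* $\pi=(\pi_1,\pi_2,\dots)$ assigns to each history $(s_1,a_1,\dots,s_n)$ a Borel probability on $X$ under which $A(s_n)$ has inner measure one. It is *measurable* if each $\pi_n$ is universally measurable. As in [8], policies are evaluated by lower integrals. Let $\pi^{s,a}$ be the continuation of $\pi$ after $(s,a)$, and set $\rho_0=0$,

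$$\rho_{n+1}(\pi,s)=\int_*\int_*\big[r(s,a,t)+\rho_n(\pi^{s,a},t)\big]\,q(dt|s,a)\,\pi_1(da|s).$$

The $\rho_n(\pi,s)$ decrease to a limit $I(\pi)(s)$. Write $v^*(s)$ for the supremum of $I(\pi)(s)$ over all policies, and $v(s)$ for the supremum over measurable policies.

The optimal reward operator acts on arbitrary functions $h:S\to[-\infty,0]$ by

$$(Th)(s)=\sup_a\int_*[r(s,a,t)+h(t)]\,q(dt|s,a).$$

Its iterates are $V_0=0$ and $V_\xi=\inf_{\eta<\xi}TV_\eta$ for ordinals $\xi>0$. They decrease, and $V_{\xi+1}=TV_\xi$. The least $\theta$ with $V_{\theta+1}=V_\theta$ is the *closure ordinal* of the problem. The function $Q=V_\theta$ is the largest $h$ with $h\le Th$.

For analytic problems, Theorem 1.1 of [8] gives $\theta\le\omega_1$ and $v=v^*=Q$. It also shows that $Q$ is upper analytic and that some measurable Markov policy is $\varepsilon$-optimal at all states.

Two ordinals will take the place of $\omega_1$. The first is $\delta^1_2$, the supremum of the lengths of the $\Delta^1_2$ prewellorderings of the reals. It satisfies $\omega_1<\delta^1_2\le\omega_2$. The second is $\kappa$, the greatest length of a positive elementary induction on the reals (see section 2). It exceeds $\delta^1_2$ and the length of every projective prewellordering. Which of the two applies depends on the statement

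**(M)** Every $\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable.

Here are the main results.

**Theorem 1.1.** *Assume* (M). *In every PCA problem, $v=v^*=Q$, the function $Q$ is upper PCA, and $\theta\le\delta^1_2$.*

**Theorem 1.2.**

(a) *There is a coanalytic penalty problem with deterministic motion for which $\theta\ge\delta^1_2$. In particular, $V_{\omega_1}\ne Q$.*

(b) *If* (M) *fails, there is a coanalytic penalty problem in which $\theta=\kappa$, the set $\{Q>-1\}$ is not projective, and $v(s)=-1$, $v^*(s)=0$ at some state $s$.*

(c) *Every PCA problem has $\theta\le\kappa$.*

**Corollary 1.3.** *The largest closure ordinal of a PCA problem is $\delta^1_2$ if* (M) *holds and $\kappa$ if it fails. Each of the following, asserted for all PCA problems, is equivalent to* (M):

(i) *$v=v^*$;*

(ii) *$Q$ is upper PCA;*

(iii) *the sets $\{Q>c\}$ are projective;*

(iv) *$\theta\le\delta^1_2$.*

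*The same is true with coanalytic penalty problems in place of PCA problems.*

So the worst-case optimal reward function lies either at the second level of the projective hierarchy or outside the hierarchy altogether. The remaining conclusion of [8] requires a stronger hypothesis.

**Theorem 1.4.** *The following are equivalent.*

(i) *Every PCA subset of $[0,1]$ is Lebesgue measurable.*

(ii) *In every PCA problem, $Q$ is universally measurable.*

(iii) *In every PCA problem and for every $\varepsilon>0$, some measurable policy satisfies $I(\pi)\ge Q-\varepsilon$ at all states.*

*When these hold, the policy in* (iii) *can be taken nonrandomized and Markov.*

Statement (M) fails in Gödel's constructible universe $L$. After $\aleph_1$ random reals are added to $L$, (M) holds and some PCA set is nonmeasurable ([5]; [1, Chapter 9]). In that model, measurable policies are adequate at every state of every PCA problem, although the optimal reward function need not be measurable. By contrast, Monticino [9] showed that adequacy and measurability of the optimal return are equivalent in analytic gambling problems.

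That set theory affects the measurability of optimal rewards was noticed by Blackwell, Freedman and Orkin [3, Example (48)]. The closest precedent for Theorem 1.4 is due to Maitra, Purves and Sudderth [7]. They proved that measurability of the optimal return in all Borel gambling problems with negative utility is equivalent to measurability of PCA sets. The easy implications in Theorem 1.4, from (ii) and (iii) to (i), are of this known kind. Yu [13] extended the transfinite iteration of [8] to certain problems with semianalytic returns of both signs, and in [14] treated minimax problems under analytic determinacy. Carassus and Ferhoune [4] obtained integration and selection theorems for projective functions under projective determinacy.

Determinacy hypotheses make the relevant value functions measurable. Under (M), even $V_1$ may be nonmeasurable, so Theorem 1.1 needs another method. We replace each lower integral by an average along a suitable sample sequence. This allows us to compare an uncountable iteration with a countable iteration in an analytic subproblem. For Theorem 1.2(b), we use one nonmeasurable set to make a chance move behave like an opponent with a continuum of choices. We know of no earlier version of the dichotomy.

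Section 2 collects preliminaries. The sampling argument is in section 3. Theorems 1.1 and 1.4 are proved in section 4, and Theorem 1.2 in section 5.

## 2. Preliminaries from measure theory and set theory

Write $C=2^\omega$, and let $\mathbb Q_-$ be the discrete set of nonpositive rationals. We denote by $\mathcal P(Y)$ the space of Borel probabilities on a Polish space $Y$, and by $\delta_y$ the point mass at $y$. Integrands take values in $[-\infty,0]$, and $\sup\emptyset=-\infty$. The lower integral $\int_*h\,d\mu$ is the supremum of $\int f\,d\mu$ over Borel $f\le h$.

**(2.1)** If $h_n\downarrow h$, then $\int_*h_n\,d\mu\downarrow\int_*h\,d\mu$.

**(2.2)** Upper analytic functions are universally measurable. They are closed under sums, countable infima and suprema, Borel substitutions, suprema over a Polish variable, and integration against Borel transition functions. If $g$ is upper analytic on $S\times X$ and $\varepsilon>0$, there is a universally measurable $f$ with $g(s,f(s))\ge\sup_a g(s,a)-\varepsilon$ for all $s$.

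For these facts, see [2, Chapter 7 and Appendix A]. The next three are in [6, §§17, 27, 36–38].

**(2.3)** PCA sets are closed under countable unions and intersections, Borel preimages, and projections. The $\Delta^1_2$ sets form a $\sigma$-field containing the analytic sets. By the isomorphism theorem for measures, if all $\Delta^1_2$ (PCA) subsets of $[0,1]$ are Lebesgue measurable, then all $\Delta^1_2$ (PCA) subsets of Polish spaces are universally measurable.

**(2.4)** (Kondô) Every PCA subset of $S\times X$ has a selector with PCA graph, defined on its projection to $S$. Preimages of Borel sets under the selector are PCA, and they are $\Delta^1_2$ if the projection is all of $S$.

Let $LO\subseteq2^{\omega\times\omega}$ be the compact space of linear orders on subsets of $\omega$, and let $WO$ be the coanalytic set of well-orders. Write $|w|$ for the order type of $w\in WO$. For $n$ in the field of $w\in LO$, let $w|n$ be the initial segment strictly below $n$. The relation "$u$ embeds in $w$" is analytic.

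**(2.5)** If $H\subseteq Y$ is PCA, there is a Borel map $\ell:Y\times C\to LO$ such that $y\in H$ if and only if $\ell(y,x)\in WO$ for some $x$.

We also need some facts about inductive definitions. A *positive formula* $\varphi(x,Z)$ is built from Borel relations and atoms "$x_i\in Z$" by means of $\wedge,\vee,\forall,\exists$. Its variables range over $C$, and $x$ is the only free one. Its stages are

$$Z_\xi=\bigcup_{\eta<\xi}\{x:\varphi(x,Z_\eta)\}.$$

Let $\|\varphi\|$ be the least $\xi$ with $Z_\xi=Z_{\xi+1}$. Then $Z_\infty=Z_{\|\varphi\|}$ is the smallest set $Z$ containing $\{x:\varphi(x,Z)\}$. By definition, $\kappa=\sup_\varphi\|\varphi\|$. Allowing projective relations or other Polish spaces does not change $\kappa$. The inequalities for $\kappa$ and $\delta^1_2$ quoted in section 1 are standard [10, 11].

**(2.6)** There is a positive formula $\varphi$ for which $\|\varphi\|=\kappa$ and $Z_\infty$ is not projective.

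Indeed, there is a $\varphi$ whose fixed point is not hyperelementary, and therefore not projective [10, §5D]. The closure theorem [10, §2B] says that any such $\varphi$ has $\|\varphi\|=\kappa$.

The following two lemmas give the forms in which we use (M) and its negation. The first is Sierpiński's Fubini argument. The second is a definable version of the Luzin–Sierpiński partition into sets of full outer measure.

**Lemma 2.1.** *Assume* (M). *Let $m$ be a Borel probability on a Polish space $\Omega$, and let $N\subseteq LO\times\Omega$ be $\Delta^1_2$. Suppose that, for $w\in WO$, the section $N_w$ is $m$-null and depends only on $|w|$. Then $\bigcup_{w\in WO}N_w$ has inner measure zero.*

*Proof.* Suppose the union contains a Borel set $B$ with $m(B)>0$. For $z\in B$, let $\alpha(z)$ be the least $|w|$ with $z\in N_w$. For $z,z'\in B$, we have $\alpha(z)\le\alpha(z')$ if and only if

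$$(\exists w\in WO)\,\big[z\in N_w\ \text{ and }\ z'\notin N_{w|n}\text{ for all }n\text{ in the field of }w\big].$$

Adding the clause $z'\notin N_w$ expresses $\alpha(z)<\alpha(z')$. So $E=\{(z,z')\in B^2:\alpha(z)\le\alpha(z')\}$ is $\Delta^1_2$, and hence measurable.

For fixed $z'$, the section of $E$ lies in a countable union of null sets. By Fubini's theorem, $E$ and its mirror image are null. But their union is $B^2$, a contradiction. ∎

**Lemma 2.2.** *If* (M) *fails, there are a Borel probability $m$ on $\Omega=[0,1]^\omega$ and a map $F:\Omega\to C$ with PCA graph such that every fiber $F^{-1}(b)$, $b\in C$, has outer measure one. Consequently, for every $h:C\to[-1,0]$,*

$$\int_* h(F(t))\,m(dt)=\inf_{b\in C}h(b).\tag{2.7}$$

*Proof.* Let $B\subseteq[0,1]$ be a nonmeasurable $\Delta^1_2$ set. Take Borel sets $B_0\subseteq B\subseteq B_1$ realizing its inner and outer measures, and let $\mu$ be normalized Lebesgue measure on $B_1\setminus B_0$. Both $B$ and its complement have $\mu$-outer measure one. Put $m=\mu^\omega$ and $F(t)=(1_B(t_i))_{i\in\omega}$. The graph of $F$ is $\Delta^1_2$.

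Each fiber is a product of sets of $\mu$-outer measure one. The measure $\mu$ induces a probability on the trace $\sigma$-field of each factor. The product of these probabilities is carried to $m$ by the inclusion of the fiber in $\Omega$. Hence every Borel set containing the fiber has $m$-measure one.

Finally, a Borel function $f\le h\circ F$ is at most $h(b)$ on $F^{-1}(b)$, and so almost everywhere. This gives "$\le$" in (2.7). The reverse inequality is clear. ∎

## 3. The optimal reward operator

Fix a PCA problem. The argument for our first lemma is that of [8, section 4], and it uses no measurability.

**Lemma 3.1.** $v^*=Q$.

*Proof.* Applying (2.1) twice to the recursion for $\rho_n$ gives

$$I(\pi)(s)=\int_*\int_*[r(s,a,t)+I(\pi^{s,a})(t)]\,q(dt|s,a)\,\pi_1(da|s)\le (Tv^*)(s).$$

So $v^*\le Tv^*$, and hence $v^*\le Q$.

For any selector $f$ of $A$, put

$$(L_fh)(s)=\int_*[r(s,f(s),t)+h(t)]\,q(dt|s,f(s)).$$

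This operator is monotone and commutes with subtraction of constants. Since $TQ=Q$, there are selectors $f_n$, $n\ge1$, with $L_{f_n}Q\ge Q-\varepsilon2^{-n}$. The Markov policy $\pi=(f_1,f_2,\dots)$ then satisfies

$$\rho_n(\pi,\cdot)=L_{f_1}\cdots L_{f_n}0\ge L_{f_1}\cdots L_{f_n}Q\ge Q-\varepsilon.\tag{3.1}$$

Thus $v^*\ge Q$. ∎

We next approximate the problem by $\aleph_1$ analytic problems. Apply (2.5) to the set $\{(s,a,t,c):c\in\mathbb Q_-,\ r(s,a,t)>c\}$. With the resulting map $\ell$, define for $w\in LO$

$$r^w(s,a,t)=\sup\{c\in\mathbb Q_-:\ \ell(s,a,t,c,x)\text{ embeds in }w\text{ for some }x\}.$$

This function is upper analytic in $(w,s,a,t)$. For $w\in WO$ it depends only on $\alpha=|w|$, and we write it as $r^\alpha$. Because $\mathbb Q_-$ is countable, we have:

**(3.2)** The functions $r^\alpha$ increase with $\alpha$ and are at most $r$. At each point, $r^\alpha=r$ for all sufficiently large $\alpha<\omega_1$.

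Let $T^\alpha$ and $V^\alpha_\xi$ be the operator and its iterates when $r$ is replaced by $r^\alpha$. By (2.2), $V_\xi^\alpha$ is upper analytic for $\alpha,\xi<\omega_1$. We need this uniformly in $\alpha$ and $\xi$, and for that we use a version of the deterministic model of [2, Chapter 9].

Let $Y=\mathcal P(S)\times(-\infty,0]$. A point $(\mu,c)\in Y$ records the distribution of the current state and a target for the remaining reward. Write $(\mu,c)\to_w(\mu',c')$ if there is $\nu\in\mathcal P(S\times X)$ such that the measure $\nu\otimes q$ on $S\times X\times S$ has first marginal $\mu$ and third marginal $\mu'$, and

$$\int r^w\,d(\nu\otimes q)+c'\ge c.$$

This relation is an analytic subset of $LO\times Y\times Y$. For $|w|=\alpha$ we also write $\to_\alpha$. Define sets $D^\alpha_\xi\subseteq Y$ recursively by

$$y\in D^\alpha_\xi\iff(\forall\eta<\xi)(\exists y'\in D^\alpha_\eta)\ \ y\to_\alpha y'.$$

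**Lemma 3.2.** *For $\alpha,\xi<\omega_1$ and $(\mu,c)\in Y$,*

$$\int V^\alpha_\xi\,d\mu>c\ \Longrightarrow\ (\mu,c)\in D^\alpha_\xi\ \Longrightarrow\ \int V^\alpha_\xi\,d\mu\ge c.$$

*Proof.* We use induction on $\xi$. The case $\xi=0$ is trivial.

Suppose $\int V^\alpha_\xi\,d\mu>c$ and $\eta<\xi$. Then $\int T^\alpha V^\alpha_\eta\,d\mu>c$. The selection theorem in (2.2) gives a $\nu$ with first marginal $\mu$ such that

$$\int r^\alpha\,d(\nu\otimes q)+\int V^\alpha_\eta\,d\mu'>c,$$

where $\mu'$ is the third marginal of $\nu\otimes q$. Put $c'=c-\int r^\alpha\,d(\nu\otimes q)$. Then $c'<\int V^\alpha_\eta\,d\mu'\le0$, so $(\mu,c)\to_\alpha(\mu',c')\in D^\alpha_\eta$.

Now suppose $(\mu,c)\in D^\alpha_\xi$. For each $\eta<\xi$, the inductive hypothesis gives $\nu$ and $\mu'$ with

$$c\le\int r^\alpha\,d(\nu\otimes q)+\int V^\alpha_\eta\,d\mu'\le\int T^\alpha V^\alpha_\eta\,d\mu.$$

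Since $\xi$ is countable, monotone convergence yields $c\le\int V^\alpha_\xi\,d\mu$. ∎

**Lemma 3.3.** *There is an upper analytic $R:LO\times LO\times S\to[-\infty,0]$ such that $R(w,u,s)=V^{|w|}_{|u|}(s)$ for $w,u\in WO$.*

*Proof.* Let $P(w,u,y)$ assert that there is a family $(y_\tau)$ in $Y$, indexed by the finite strictly $u$-decreasing sequences $\tau$, such that $y_\emptyset=y$ and $y_\tau\to_w y_{\tau'}$ whenever $\tau'$ extends $\tau$ by one term. This condition is analytic.

For $w,u\in WO$, induction on $|u|$ shows that $P(w,u,y)$ is equivalent to $y\in D^{|w|}_{|u|}$. By Lemma 3.2, we may take

$$R(w,u,s)=\sup\{c\in\mathbb Q_-:P(w,u,(\delta_s,c))\}.\qquad∎$$

Given $\gamma\in\mathcal P(S)$, call a sequence $(t_i)\in S^\omega$ *$\gamma$-typical for $h$* if $n^{-1}\sum_{i<n}h(t_i)\to\int h\,d\gamma$. If $h\le0$ is universally measurable, the strong law of large numbers says that $\gamma^\omega$-almost every sequence is typical for $h$. This includes the case $\int h\,d\gamma=-\infty$.

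**Lemma 3.4.** *Assume* (M). *Fix $(s,a)\in S\times X$ and a Borel function $f\le0$ on $S$, and let $\gamma=q(\cdot|s,a)$. There is a single sequence that is $\gamma$-typical for $f$ and for all the functions*

$$r^\alpha(s,a,\cdot)+V^\alpha_\xi,\qquad\alpha,\xi<\omega_1.$$

*Proof.* Put $h_{w,u}(t)=r^w(s,a,t)+R(w,u,t)$. Let $N\subseteq LO\times S^\omega$ consist of the pairs $(w,z)$ such that, for some $i,j$ in the field of $w$, the sequence $z$ is not typical for $h_{w|i,\,w|j}$.

Both $h_{w,u}(t)$ and $\int h_{w,u}\,d\gamma$ are upper analytic in their arguments. So $N$ belongs to the $\sigma$-field generated by the analytic sets. For $w\in WO$, the section $N_w$ is $\gamma^\omega$-null and depends only on $|w|$. By Lemma 2.1, these sections cannot cover the set of sequences typical for $f$, which is a Borel set of measure one. ∎

The next theorem is the main step. We write $\operatorname{otp}J$ for the order type of a set $J$ of ordinals. A *filtration in $\xi$* is an increasing family $(J_\alpha)_{\alpha<\omega_1}$ of countable subsets of $\xi$ such that $J_\alpha=\bigcup_{\beta<\alpha}J_\beta$ for limit $\alpha$.

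**Theorem 3.5.** *Assume* (M). *Let $\xi$ be any ordinal, let $(J_\alpha)$ be a filtration in $\xi$, and let $s_0\in S$. Then there is a limit ordinal $\alpha<\omega_1$ such that*

$$V_\xi(s_0)\le V^\alpha_{\operatorname{otp}J_\alpha}(s_0).$$

*Proof.* Consider the triples $(s,\zeta,b)$ with $s\in S$, $\zeta<\xi$, and $b$ a rational less than $(TV_\zeta)(s)$. For each of them, choose an action $a$ and a Borel function $f$ with

$$f\le r(s,a,\cdot)+V_\zeta,\qquad\int f\,dq(\cdot|s,a)>b.$$

Choose also a sequence $(t_i)$ as in Lemma 3.4.

Start with $S_0=\{s_0\}$ and $\alpha_0=0$. Given a countable set $S_n$ and $\alpha_n<\omega_1$, only countably many triples have $s\in S_n$ and $\zeta\in J_{\alpha_n}$. Form $S_{n+1}$ by adding all their sample points $t_i$ to $S_n$. By (3.2), we can choose a countable $\alpha_{n+1}>\alpha_n$ such that $r^{\alpha_{n+1}}(s,a,t_i)=r(s,a,t_i)$ for all these triples and all $i$.

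Put $S'=\bigcup_nS_n$, $\alpha=\sup_n\alpha_n$ and $J=J_\alpha=\bigcup_nJ_{\alpha_n}$. For every triple with $s\in S'$ and $\zeta\in J$, we then have

$$t_i\in S'\quad\text{and}\quad r^\alpha(s,a,t_i)=r(s,a,t_i)\quad\text{for all }i.\tag{3.3}$$

Write $\bar\eta=\operatorname{otp}(J\cap\eta)$. We prove by induction on $\eta\in J\cup\{\xi\}$ that

$$V_\eta\le V^\alpha_{\bar\eta}\quad\text{on }S'.\tag{3.4}$$

If $\bar\eta=0$, this is trivial. Otherwise, let $s\in S'$ and $\zeta\in J\cap\eta$, and let $b<(TV_\zeta)(s)$ be rational. Take the $a$, $f$ and $(t_i)$ chosen for this triple. By (3.3) and the inductive hypothesis,

$$f(t_i)\le r(s,a,t_i)+V_\zeta(t_i)\le r^\alpha(s,a,t_i)+V^\alpha_{\bar\zeta}(t_i).$$

Although the sequence was chosen before $\alpha$ and $\bar\zeta$ were known, Lemma 3.4 makes it typical for the functions at both ends. Averaging, we get

$$b<\int f\,dq(\cdot|s,a)\le\int\big[r^\alpha(s,a,\cdot)+V^\alpha_{\bar\zeta}\big]\,dq(\cdot|s,a)\le(T^\alpha V^\alpha_{\bar\zeta})(s).$$

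Hence $V_\eta(s)\le(TV_\zeta)(s)\le(T^\alpha V^\alpha_{\bar\zeta})(s)$. As $\zeta$ runs through $J\cap\eta$, the ordinal $\bar\zeta$ runs through all ordinals below $\bar\eta$. Taking the infimum proves (3.4). The theorem is the case $\eta=\xi$, $s=s_0$. ∎

## 4. The optimal reward function

A *run from* $y_0\in Y$ is an infinite sequence $y_0\to_{w_0}y_1\to_{w_1}\cdots$ with every $w_n\in WO$. We show that a run yields a measurable policy, and that the absence of runs yields a bound on the iterates.

**Lemma 4.1.** *Assume* (M). *If there is a run from $(\delta_{s_0},c_0)$, then $v(s_0)\ge c_0$.*

*Proof.* Write $y_n=(\mu_n,c_n)$, and let $\nu_n$ witness the move from $y_n$ to $y_{n+1}$. Then

$$\int r^{w_n}\,d(\nu_n\otimes q)\ge c_n-c_{n+1}>-\infty.$$

Since $r^{w_n}=-\infty$ off $A\times S$, there is a Borel set $B_n\subseteq A$ with $\nu_n(B_n)=1$. Disintegrate $\nu_n$ as $\mu_n(ds)\,\sigma_n(da|s)$, with $\sigma_n$ Borel.

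By (2.4) and (M), the set $A$ has a universally measurable selector $f_0$. On the Borel $\mu_n$-null set where $\sigma_n(B_n(s)|s)<1$, replace $\sigma_n(\cdot|s)$ by $\delta_{f_0(s)}$.

The resulting kernels form a measurable policy $\pi$. Under $\pi$, starting from $s_0$, the transition on day $n+1$ has law $\nu_n\otimes q$. Each $r^{w_n}$ is a universally measurable minorant of $r$, so

$$\rho_N(\pi,s_0)\ge\sum_{n<N}\int r^{w_n}\,d(\nu_n\otimes q)\ge c_0-c_N\ge c_0.\qquad∎$$

If $A$ has a Borel selector, the policy just constructed can be taken to be Borel.

The next lemma adapts the tree used to prove the Kunen–Martin theorem [11, §2G].

**Lemma 4.2.** *If there is no run from $y_0$, then there are $\xi<\delta^1_2$ and a filtration $(J_\alpha)$ in $\xi$ such that $y_0\notin D^\alpha_{\operatorname{otp}J_\alpha}$ for every infinite $\alpha<\omega_1$.*

*Proof.* Represent the analytic set $\{(w,y,y'):y\to_wy'\}$ as the image of a closed set $B\subseteq\omega^\omega$ under a continuous map $z\mapsto(w(z),y(z),y'(z))$.

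A *node of level $n$* is a pair of arrays $(k_{ij})_{i,j<n}$ in $\omega$ and $(\beta_{ij})_{i,j<n}$ in $\omega_1$ for which there exist $z_0,\dots,z_{n-1}\in B$ such that:

1. $z_i(j)=k_{ij}$ for $i,j<n$;
2. $y(z_0)=y_0$, and $y(z_{i+1})=y'(z_i)$ for $i+1<n$;
3. $\beta_{ij}<\beta_{il}$ whenever $i,j,l<n$ and $j$ strictly precedes $l$ in $w(z_i)$.

The empty pair is the only node of level $0$. Restriction to upper left corners makes the set $K$ of nodes a tree.

*The tree is well-founded.* An infinite branch gives infinite arrays $(k_{ij})$ and $(\beta_{ij})$. Put $z_i=(k_{ij})_{j\in\omega}$. By condition 1, $z_i$ is the limit of the $i$th witnesses for the nodes on the branch. Hence $z_i\in B$, and conditions 2 and 3 hold for all indices, by continuity. Condition 3 shows that $w(z_i)\in WO$. So the branch gives a run from $y_0$, contrary to assumption.

*The ordinal $\xi$.* Well-order each level lexicographically, and give $K$ the Kleene–Brouwer order. Thus $p$ precedes $p'$ if $p$ properly extends $p'$, or if the restriction of $p$ comes first at the least level where their restrictions differ. Since $K$ is well-founded, this is a well-order. Let $\xi$ be its type.

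Code pairs of arrays by replacing each $\beta_{ij}$ with an element of $WO$ of that type. Whether a pair is a node, and how two nodes compare, depend only on the integer entries and the order relations among the ordinal entries. There are countably many such patterns. Therefore the set of codes of nodes and the induced comparison of codes are $\Delta^1_2$. Put all other points of the coding space in one class at the top. This gives a $\Delta^1_2$ prewellordering of length $\xi+1$, so $\xi<\delta^1_2$.

*The filtration.* Let $K_\alpha$ consist of the nodes with all $\beta_{ij}<\alpha$, and let $J_\alpha\subseteq\xi$ be the set of their positions in $K$. These sets form a filtration. Fix an infinite $\alpha<\omega_1$, and write $|p|_\alpha$ for the position of $p$ in $K_\alpha$.

A *chain* is a finite sequence $(z_i,e_i)_{i<n}$ in which the $z_i\in B$ satisfy condition 2, and each $e_i:\omega\to\alpha$ is strictly order-preserving on the field of $w(z_i)$. Its *endpoint* is $y'(z_{n-1})$, or $y_0$ if $n=0$. It determines a node of $K_\alpha$, with $k_{ij}=z_i(j)$ and $\beta_{ij}=e_i(j)$.

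We claim that if a chain has node $p$ and endpoint $y\in D^\alpha_\eta$, then $|p|_\alpha\ge\eta$. Argue by induction on $\eta$. For $\zeta<\eta$, choose $y'\in D^\alpha_\zeta$ with $y\to_\alpha y'$. Using any $w$ of type $\alpha$, extend the chain by one step to the endpoint $y'$. The new node $p'$ properly extends $p$, so $|p|_\alpha>|p'|_\alpha\ge\zeta$. This proves the claim.

The root has position less than $\operatorname{otp}J_\alpha$ in $K_\alpha$. Applying the claim to the empty chain completes the proof. ∎

**Proof of Theorem 1.1.** Put

$$W(s)=\sup\{c\in\mathbb Q_-:\text{there is a run from }(\delta_s,c)\}.$$

The existence of a run is a PCA condition, so $W$ is upper PCA. By Lemmas 4.1 and 3.1,

$$W\le v\le v^*=Q\le V_{\delta^1_2}.$$

It remains to show that $V_{\delta^1_2}(s)\le W(s)$, and we may suppose that $W(s)<0$. Let $c\in\mathbb Q_-$ with $c>W(s)$. There is no run from $(\delta_s,c)$. Take $\xi$ and $(J_\alpha)$ from Lemma 4.2, and then take $\alpha$ from Theorem 3.5. We obtain

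$$V_{\delta^1_2}(s)\le V_\xi(s)\le V^\alpha_{\operatorname{otp}J_\alpha}(s)\le c,$$

where the last inequality follows from Lemmas 4.2 and 3.2. Now let $c$ decrease to $W(s)$. ∎

**Proof of Theorem 1.4.** Assume (i). Then (M) holds, so $Q$ is upper PCA, and (ii) follows.

To prove (iii), we first check that

$$g(s,a)=\int_*[r(s,a,t)+Q(t)]\,q(dt|s,a)$$

is upper PCA. Adjoin the pairs $(s,a)$ as new states. At such a state, let every action have motion $q(\cdot|s,a)$ and return $r(s,a,\cdot)$. Transitions into new states have probability zero, and we give them return $-\infty$. The iterates on $S$ are unchanged, and the optimal reward at the new state $(s,a)$ is $g(s,a)$. So Theorem 1.1 applies to $g$.

Fix $\varepsilon>0$. For $k\ge1$, use (2.4) to choose a selector $f_k$ of $\{g>-k\varepsilon\}\subseteq A$. Its domain is $\{Q>-k\varepsilon\}$. Put $f(s)=f_k(s)$ for the least $k$ such that $Q(s)>-k\varepsilon$. Where $Q=-\infty$, use a selector of $A$ with PCA graph.

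By (i), $f$ is universally measurable. Also $L_fQ\ge Q-\varepsilon$. Carrying this out with $\varepsilon2^{-n}$ for each $n$ and using (3.1) gives the required Markov policy.

For the converses, let $P\subseteq[0,1]$ be the projection of a coanalytic set $G\subseteq[0,1]\times C$. Consider the penalty problem in which $a\in C$ is free at $s\in[0,1]$ exactly when $(s,a)\in G$, and every action leads to an absorbing state where all actions are free.

On $[0,1]$ we have $Q=1_P-1$, so (ii) implies (i). If $\pi$ is measurable and $I(\pi)\ge Q-\frac12$, then

$$P=\{s\in[0,1]:\pi_1(G_s|s)>0\},$$

and this set is universally measurable. So (iii) implies (i). ∎

## 5. Coanalytic penalty problems

We now prove Theorem 1.2. To each of the two problems below we adjoin an absorbing state $\partial$, at which all actions are free. We also adjoin an action *stop*, which leads to $\partial$ and is free only at $\partial$. Then $V_\xi(\partial)=0$ and $V_\xi\ge-1$ for all $\xi$. For $s\ne\partial$, it follows that

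$$(TV_\xi)(s)=\max\Big\{-1,\ \sup_{a\text{ free at }s}\int_*V_\xi\,dq(\cdot|s,a)\Big\}.\tag{5.1}$$

**Proof of (a).** The construction is in the spirit of Blackwell's sieve example, presented in [8, section 5]. Let $U\subseteq C\times C^3$ be a coanalytic set whose sections are all the coanalytic subsets of $C^3$. The states are pairs $(e,x)\in C^2$. The action $(x',u)\in C^2$ leads from $(e,x)$ to $(e,x')$, and it is free exactly when $(e,x,x',u)\in U$.

Take a $\Delta^1_2$ prewellordering of $C$, with length $\lambda$ and rank function $\operatorname{rk}$. Choose $e$ so that

$$\operatorname{rk}(x')<\operatorname{rk}(x)\iff(\exists u)\ (e,x,x',u)\in U.$$

By (5.1) and induction, $V_\xi(e,x)$ equals $0$ if $\operatorname{rk}(x)\ge\xi$, and equals $-1$ otherwise. Hence $\theta\ge\lambda$. Since the prewellordering was arbitrary, $\theta\ge\delta^1_2$. ∎

**Proof of (b).** Take $\Omega$, $m$ and $F$ from Lemma 2.2. Choose a coanalytic set $H\subseteq\Omega\times C^2$ such that

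$$F(t)=b\iff(\exists u)\ (t,b,u)\in H.$$

Let $\varphi(x_1,Z)$ be as in (2.6), with variables among $x_1,\dots,x_k$. We use the usual evaluation game for $\varphi$. The player tries to refute the formula, and chance takes the part of the verifier.

A *position* is a pair $y=(\psi,\sigma)$, where $\psi$ is a subformula of $\varphi$ and $\sigma\in C^k$ assigns values to the variables. For $a,b\in C$, define a new position $g(y,a,b)$ by the following table. The map $g$ is Borel.

| $\psi$ | $g(y,a,b)$ |
|---|---|
| $\psi_0\wedge\psi_1$ | $(\psi_{a(0)},\sigma)$ |
| $\psi_0\vee\psi_1$ | $(\psi_{b(0)},\sigma)$ |
| $\forall x_i\,\chi$ | $(\chi,\sigma[i:=a])$ |
| $\exists x_i\,\chi$ | $(\chi,\sigma[i:=b])$ |
| $x_i\in Z$ | $(\varphi,\sigma[1:=\sigma_i])$ |
| a Borel relation | $y$ |

Call $y$ *lost* if $\psi$ is a Borel relation that holds at $\sigma$.

The states of our problem are the positions $y$ and the triples $(y,a,t)$ with $a\in C$ and $t\in\Omega$. The actions are the elements of $C^2$. The rules are as follows.

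- At $y$, the action $(a,u)$ leads to $(y,a,t)$, where $t$ has law $m$. It is free unless $y$ is lost.
- At $(y,a,t)$, the action $(b,u)$ leads to $g(y,a,b)$. It is free exactly when $(t,b,u)\in H$.

This is a coanalytic penalty problem. By (5.1),

$$(TV_\xi)(y,a,t)=V_\xi\big(g(y,a,F(t))\big).\tag{5.2}$$

Clearly $Q=-1$ at lost positions. At any other position, (5.1), (5.2) and (2.7) give

$$Q(y)=\sup_a\inf_bQ(g(y,a,b)).\tag{5.3}$$

Write $y_x=(\varphi,(x,\dots,x))$ for $x\in C$.

*Claim 1. If $x\in Z_\infty$, then $Q(y_x)=-1$.*

Let $Z^*$ be the set of $x$ such that $Q(\varphi,\sigma)=-1$ whenever $\sigma_1=x$. We show by induction on $\psi$ that $Q(\psi,\sigma)=-1$ if $\psi$ holds at $\sigma$ with $Z$ interpreted as $Z^*$.

For a Borel relation, the position is lost. For an atom $x_i\in Z$, use (5.3) and the definition of $Z^*$. In the other four cases, for each $a$ there is a $b$ such that $g(y,a,b)$ is a true position with a shorter formula, and (5.3) applies.

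Taking $\psi=\varphi$, we see that $\varphi(x,Z^*)$ implies $x\in Z^*$. Hence $Z_\infty\subseteq Z^*$, which proves the claim.

*Claim 2. If a position $y$ is false with $Z$ interpreted as $Z_\xi$, then $V_\xi(y)=0$.*

We use induction on $\xi$. Such a position is not lost. Fix $\eta<\xi$. There is an $a$ such that, for every $b$, the position $g(y,a,b)$ is false under $Z_\eta$. For an atom $x_i\in Z$, this holds because $\{x:\varphi(x,Z_\eta)\}\subseteq Z_\xi$. In the other cases, it follows from the table, the positivity of the formula, and $Z_\eta\subseteq Z_\xi$.

By (5.2) and the inductive hypothesis,

$$V_\eta(y,a,t)\ge(TV_\eta)(y,a,t)=0\quad\text{for every }t.$$

So $(TV_\eta)(y)=0$. Since $\eta<\xi$ was arbitrary, the claim follows.

Claim 2, with $\xi$ large, shows that $Q(y_x)=0$ for $x\notin Z_\infty$. Together with Claim 1, this gives

$$C\setminus Z_\infty=\{x:Q(y_x)>-1\}.$$

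Thus $\{Q>-1\}$ is not projective.

For $\xi<\kappa$, choose $x\in Z_\infty\setminus Z_\xi$. Then $V_\xi(y_x)=0$ and $Q(y_x)=-1$. So $\theta\ge\kappa$, and equality will follow from (c).

Finally, choose $x\notin Z_\infty$, which is possible because $Z_\infty$ is not projective. By Lemma 3.1, $v^*(y_x)=0$. Start a measurable policy $\pi$ at $y_x$. Since $r$ is universally measurable, $\rho_2(\pi,y_x)$ is an ordinary expectation.

Let $\nu$ be the joint law of the first sample $t$ and the second action $(b,u)$, restricted to the event that neither of the first two actions is *stop*. The $t$-marginal of $\nu$ is at most $m$.

If $\nu(H)>0$, then $H$ contains a compact set of positive $\nu$-measure on which $b(0)$ is constant. Its projection to $\Omega$ is a compact set of positive $m$-measure on which $F(t)(0)$ is constant. This set misses a fiber of $F$, contradicting Lemma 2.2.

So $\nu(H)=0$, and almost surely one of the first two actions is not free. Hence $I(\pi)(y_x)\le-1$. Stopping at once earns $-1$, so $v(y_x)=-1$. ∎

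**Proof of (c).** We express $T$ by a positive formula. List as $(O_n,c_n)$ all pairs consisting of a basic open subset of $S$ and an element of $\mathbb Q_-$. For $e\in C$, put

$$f_e=\inf_n\ e(n)\,c_n1_{O_n}.$$

Then $f_e(t)$ is Borel in $(e,t)$, and the $f_e$ are exactly the upper semicontinuous functions from $S$ to $[-\infty,0]$. By the Vitali–Carathéodory theorem, these functions suffice as minorants in the definition of the lower integral.

Let $E(h)=\{(s,c)\in S\times\mathbb Q_-:h(s)<c\}$. With $Z=E(h)$, the statement $(s,c)\in E(Th)$ says that there is a rational $c'<c$ such that, for all $a\in X$ and $e\in C$, either

$$\int f_e\,dq(\cdot|s,a)\le c'$$

or

$$(\exists t\in S)(\exists d\in\mathbb Q_-)\ \big[(d=0\ \vee\ (t,d)\in Z)\ \wedge\ r(s,a,t)+d<f_e(t)\big].$$

This formula is positive in $Z$, and its other relations are projective. Its stages are the sets $E(V_\xi)$, which determine the functions $V_\xi$. Hence $\theta\le\kappa$. ∎

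This completes the proof of Theorem 1.2. Corollary 1.3 follows from Theorems 1.1 and 1.2.

In both examples, one may instead make only *stop* and the free actions available. Then $A$ is coanalytic, and $r$ is the restriction to $A\times S$ of a Borel function. Equation (5.1) and all the conclusions are unchanged. So the lower bounds apply when either of the two analyticity hypotheses of [8], on $A$ or on $r$, is relaxed by itself.
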